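# A Sharp Residual Threshold for Systems of Monotone and Inverse Strongly Monotone Equations with Inexact Data in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $0\in A_ix$, $i=0,\dots,N$, of at least two maximal monotone operators in a Hilbert space. Each $A_i$ is $\lambda_i$-inverse strongly monotone with $\lambda_i\ge0$, and some point of norm at most $R$ has residuals at most $\delta_i$. For tolerances $\varepsilon_i>\delta_i$, put
$$r_i=\lambda_i\varepsilon_i-\delta_i\sqrt{\lambda_i^2+R^2/(\varepsilon_i^2-\delta_i^2)}.$$
If $r_i+r_j>0$ for all $i\ne j$, a deterministic method meets all tolerances with a dimension-free number of evaluations and proximal steps. If $r_i+r_j<0$ for one pair, every black-box method, even a randomized one, needs a number of calls exponential in the dimension. For an inexactly given variational inequality coupled with inverse strongly monotone equations, a reweighted form of the regularization of Kim and Buong attains this threshold. For $0<\lambda_i\varepsilon_i\le R$ and noise a fixed factor below the threshold, we also find the worst-case number of evaluations of each operator up to absolute constants.

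## 1. Introduction

Throughout, $H$ is a real Hilbert space, and $P_C$ is the metric projection onto a closed convex set $C$. Set-valued operators are identified with their graphs.

*Definition 1.1.* Let $\lambda\ge0$. An operator $A\subset H\times H$ is $\lambda$-inverse strongly monotone if
$$\langle a-b,x-y\rangle\ge\lambda\|a-b\|^2\qquad\forall (x,a),(y,b)\in A.\tag{1.1}$$
The case $\lambda=0$ is ordinary monotonicity. The *residual* of $A$ at $x$ is $|Ax|=\inf\{\|a\|:a\in Ax\}$.

Kim and Buong [1] considered a monotone hemicontinuous mapping $A$ and inverse strongly monotone mappings $A_1,\dots,A_N$, with positive moduli, on a closed convex set $K$. They looked for a solution of the variational inequality for $A$ on $K$ at which all $A_j$ vanish. Write $A_0=A+N_K$, where $N_K$ is the normal cone. Their regularized problem is
$$0\in A_0x+\alpha^\mu\sum_{j=1}^NA_jx+\alpha x,\qquad 0<\mu<1.\tag{1.2}$$
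If a common solution exists, the solutions of (1.2) converge, as $\alpha\to0$, to the one of least norm.

Such a system is overdetermined, so arbitrarily small errors in its right-hand sides can destroy solvability. The exact solution then only has small residuals. This leads to the following setting.

*Definition 1.2.* Fix $N\ge1$, $R>0$, $\lambda_i\ge0$ and $0\le\delta_i<\varepsilon_i$ for $i=0,\dots,N$. A system $A_0,\dots,A_N$ is *admissible* if each $A_i$ is maximal monotone and $\lambda_i$-inverse strongly monotone, and there is a point $u$ with
$$\|u\|\le R,\qquad |A_iu|\le\delta_i\quad(i=0,\dots,N).\tag{1.3}$$
A point $x$ is *acceptable* if $|A_ix|\le\varepsilon_i$ for every $i$.

The problem of [1] is the case $\lambda_0=0$. Indeed, $A+N_K$ is maximal monotone [2], and each $A_j$ extends to $H$ with the same modulus by the Kirszbraun–Valentine theorem [3]. In this case our methods use the $A_j$ only on $K$.

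*Definition 1.3.* A *method* knows the parameters of Definition 1.2 and learns about the operators only through calls. A *call* to $A_i$ returns a value $A_ix$ if $\lambda_i>0$, and a proximal point $(I+cA_i)^{-1}x$, for a chosen $c>0$, if $\lambda_i=0$. Each call and the output are measurable functions of the earlier answers and, for a randomized method, of a random seed.

We ask for which tolerances a method can find an acceptable point, and at what cost.

For one operator the answer is known. The solution of $0\in A_0x+\alpha x$ has residual at most $\delta_0+\alpha R$, so every tolerance above the noise level can be met. This underlies the discrepancy principle for monotone equations [4]. For exact data the optimal cost is also known.

**Theorem 1.4** (see [5, 6]). *Let $A:H\to H$ be $\lambda$-inverse strongly monotone, $\lambda>0$, with a zero of norm at most $R$. After $n$ evaluations, Halpern's iteration gives a point with $\|Ax\|\le R/(\lambda(n+1))$. No deterministic method guarantees a smaller residual in all dimensions.*

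Higher derivatives do not improve this rate [7].

For systems, regularization by one weighted equation appears in [8] and [1]. Kaczmarz methods bring every residual down to a multiple of its noise level, but under a tangential cone condition [9]. The complexity results for finite sums in [10, 11] concern the residual of the sum, not those of its terms. For hierarchical variational inequalities, Samadi and Yousefian [12] proved upper bounds in which a regularization exponent trades one gap function against another. We know of no earlier determination of the residuals attainable for a system with inexact data.

In this paper we show that the answer is governed by
$$r_i=\lambda_i\varepsilon_i-\delta_i\sqrt{\lambda_i^2+\frac{R^2}{\varepsilon_i^2-\delta_i^2}},\qquad \gamma=\min_{i\ne j}(r_i+r_j).\tag{1.4}$$
If $\gamma>0$, an acceptable point can be found at a cost independent of the dimension (Theorem 2.6). If $\gamma<0$, the cost is at least exponential in the dimension, even when problems such as (1.2) are solved exactly in one call (Theorem 2.8). We do not decide the cost when $\gamma=0$. Three special cases illustrate the criterion.

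(a) If the parameters do not depend on $i$, the threshold is
$$\varepsilon=\sqrt{\delta^2+R\delta/\lambda}\tag{1.5}$$
for any number of equations from two on. Thus, for fixed $\tau>1$ and small $\delta>0$, the discrepancy conditions $\|A_ix\|\le\tau\delta$ are exponentially hard to meet, although $u$ meets them.

(b) In the setting of [1], where $\lambda_0=0$, the condition $\gamma>0$ reads
$$\lambda_j(\varepsilon_j^2-\delta_j^2)\sqrt{\varepsilon_0^2-\delta_0^2}>R(\delta_0\varepsilon_j+\delta_j\varepsilon_0),\qquad j=1,\dots,N.\tag{1.6}$$
For $\delta_0>0$, problem (1.2) with suitable weights in place of $\alpha^\mu$ attains all these tolerances, including the cases of equality (Theorem 2.4).

(c) If $\lambda_i=\lambda_j=0$ for some $i\ne j$ with $\delta_i+\delta_j>0$, then $\gamma<0$ for all tolerances. So the asymmetric hypothesis of [1], which allows only one operator to be merely monotone, cannot simply be dropped for inexact data.

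We then count evaluations, assuming $0<\lambda_i\varepsilon_i\le R$ and noise a fixed factor below the threshold (Theorem 2.11). For two equations with exact data we obtain the asymptotically exact constant (Theorem 2.12). The exponent $\mu$ in (1.2) then parametrizes the optimal trade-off between the two residuals.

Our algorithm uses the proximal-step-and-cut pattern of Solodov and Svaiter [13]. Hiding a solution in a random direction or behind a chain of coordinates goes back to Nemirovsky and Yudin [14]. The random chain with flat pieces follows Woodworth and Srebro [15].

## 2. Main Results

We begin with some standard facts. For (i) and (ii) see [3], and for (iii) see [16, Lemma 2.2].

**Proposition 2.1.** (i) *For $\lambda>0$, the maximal monotone $\lambda$-inverse strongly monotone operators are exactly the mappings $(I-T)/(2\lambda)$ with $T:H\to H$ nonexpansive. A nonexpansive self-mapping of a closed ball has a fixed point.*

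(ii) *If $A$ is maximal monotone, $B:H\to H$ is monotone and Lipschitz, and $\alpha>0$, then $A+B+\alpha I$ has exactly one zero. The graph of $A$ is sequentially closed in the weak $\times$ strong topology.*

(iii) *If $v$ is uniformly distributed on the unit sphere of $\mathbb R^d$, $w$ is a unit vector and $0<\eta\le1/\sqrt2$, then $\mathbb P(\langle v,w\rangle\ge\eta)\le \exp(-d\eta^2/2)$.*

The next lemma is known. We include its proof because we need the first inequality as well as the second.

**Lemma 2.2** (see [5, 17]). *Let $T:H\to H$ be nonexpansive, and set*
$$x_0=p,\qquad x_{k+1}=\frac{p+(k+1)Tx_k}{k+2},\qquad g_k=\frac{x_k-Tx_k}{2}.\tag{2.1}$$
*Then $k\|g_k\|^2+\langle g_k,x_k-p\rangle\le0$. If $Tq=q$, then $\|x_k-Tx_k\|\le2\|p-q\|/(k+1)$.*

*Proof.* We may take $p=0$. Then
$$x_{k+1}-x_k=-\frac{x_{k+1}}{k+1}-2g_k=-\frac{x_k+2(k+1)g_k}{k+2}.$$
In the inequality $\|g_{k+1}-g_k\|^2\le\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle$, pair $g_{k+1}$ with the first expression and $g_k$ with the second. For $E_k=k\|g_k\|^2+\langle g_k,x_k\rangle$ this gives $E_{k+1}/(k+1)\le E_k/(k+2)$. Since $E_0=0$, the first claim follows. Adding $\|g_k\|^2\le\langle g_k,x_k-q\rangle$ gives the second. $\square$

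Define
$$\varphi_i(t)=\lambda_i(\varepsilon_i^2-\delta_i^2)-\varepsilon_it-\delta_i\sqrt{R^2+t^2},\qquad t\in\mathbb R.\tag{2.2}$$

**Lemma 2.3.** *The function $\varphi_i$ is strictly decreasing and vanishes at $r_i$. For an admissible system and $u$ as in* (1.3),
$$\langle a,z-u\rangle\ge\lambda_i(\|a\|^2-\delta_i^2)-\delta_i\|z-u\|\qquad\forall(z,a)\in A_i.\tag{2.3}$$

*Proof.* We omit the index. The function decreases strictly because $\varepsilon>\delta$. If $S$ is the square root in (1.4), then $\sqrt{R^2+r^2}=\varepsilon S-\lambda\delta$, and substitution gives $\varphi(r)=0$.

For $\lambda=0$, (2.3) follows from monotonicity. For $\lambda>0$, nonexpansiveness of $I-2\lambda A$ gives
$$\|z-2\lambda a-u\|\le\|z-u\|+2\lambda\delta.$$
Squaring and dividing by $4\lambda$ gives (2.3). $\square$

We first treat the setting of [1]. Let $\lambda_0=0$ and $\delta_0>0$, and put $\ell=-r_0>0$ and $\Phi=\sqrt{R^2+\ell^2}$. For $w\in[0,\infty)^N$, consider the regularized problem
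$$0\in A_0x+\sum_{j=1}^Nw_jA_jx+\alpha(w)x,\qquad \alpha(w)=\frac1\Phi\Big(\delta_0+\sum_{j=1}^Nw_j\delta_j\Big).\tag{2.4}$$

**Theorem 2.4.** *Let the system be admissible, with $\lambda_0=0$, $\delta_0>0$ and $\gamma\ge0$. Then the following hold.*

(i) *Problem* (2.4) *has a unique solution $x_w$, which depends continuously on $w$.*

(ii) *There is a $w$ such that $\|A_jx_w\|\le\varepsilon_j$ for all $j\ge1$, with equality whenever $w_j>0$.*

(iii) *For every such $w$, the point $x_w$ is acceptable.*

*Proof.* For $j\ge1$ we have $r_j\ge\ell>0$, so $\lambda_j>0$. By Lemma 2.3,
$$\delta_0\Phi=\ell\varepsilon_0,\qquad \lambda_j(\varepsilon_j^2-\delta_j^2)-\delta_j\Phi\ge\ell\varepsilon_j.\tag{2.5}$$

(i) Existence and uniqueness follow from Proposition 2.1. Strong monotonicity gives
$$\frac{\delta_0}{\Phi}\|x_{w'}-x_w\|\le\sum_j|w_j'-w_j|\,\|A_jx_w\|+|\alpha(w')-\alpha(w)|\,\|x_w\|,$$
which proves continuity.

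(ii) Write $x=x_w$, $\alpha=\alpha(w)$, $a_j=A_jx$, and
$$a_0=-\alpha x-\sum_jw_ja_j\in A_0x.$$
Add the inequalities (2.3) with weights $1,w_1,\dots,w_N$. Using $2\Phi\|x-u\|\le\Phi^2+\|x-u\|^2$ and $\|u\|^2\le\Phi^2-\ell^2$, we obtain
$$\begin{aligned}
\sum_jw_j\lambda_j(\|a_j\|^2-\delta_j^2)&\le\alpha\big(\langle x,u-x\rangle+\Phi\|x-u\|\big)\\
&\le\frac\alpha2\big(\Phi^2+\|u\|^2-\|x\|^2\big)\\
&\le\alpha\Phi^2-\alpha\ell\|x\|.
\end{aligned}$$
Suppose that $\|a_j\|\ge\varepsilon_j$ whenever $w_j>0$. Since $\alpha\Phi^2=\delta_0\Phi+\sum_jw_j\delta_j\Phi$, the last estimate and (2.5) yield
$$\alpha\|x\|+\sum_jw_j\varepsilon_j\le\varepsilon_0.\tag{2.6}$$

Let $W=\prod_j[0,2\varepsilon_0/\varepsilon_j]$. By Brouwer's theorem, the mapping
$$w\mapsto P_W\big((w_j+\|A_jx_w\|-\varepsilon_j)_{j=1}^N\big)$$
has a fixed point $w\in W$. At this point, $w_j>0$ implies $\|a_j\|\ge\varepsilon_j$, and $w_j<2\varepsilon_0/\varepsilon_j$ implies $\|a_j\|\le\varepsilon_j$. The first implication gives (2.6), so $w_j\le\varepsilon_0/\varepsilon_j$ for every $j$. The second then proves (ii).

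(iii) For $w$ as in (ii), inequality (2.6) holds, and hence $\|a_0\|\le\alpha\|x\|+\sum_jw_j\varepsilon_j\le\varepsilon_0$. $\square$

*Remark 2.5.* This choice of parameters retains strong convergence when the noise levels are overestimated. Let $A_i=A_i^0+h_i$, where the exact operators $A_i^0$ have a common zero $u^*$ of least norm, $\|u^*\|\le R$, and $\|h_i\|\le\kappa\delta_i$ with $\kappa\le1$. Monotonicity and (2.4) give
$$\|x_w-u^*\|^2\le\langle u^*,u^*-x_w\rangle+\kappa\Phi\|x_w-u^*\|.$$
Take a sequence of data and weights as in Theorem 2.4, with $\kappa\to0$, all $\varepsilon_i\to0$, and $\delta_0\le\varepsilon_0/2$. Then $\Phi\le2R$, so the points $x_w$ are bounded. By Proposition 2.1(ii), each weak cluster point $y$ is a common zero of the $A_i^0$, and therefore $\langle u^*,u^*-y\rangle\le0$. Hence $x_w\to u^*$.

The weights in Theorem 2.4 come from a fixed point theorem. We now give an algorithm that needs no weights and allows arbitrary moduli.

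Let $\gamma>0$, and relabel the operators so that $r_0$ is the smallest of the $r_i$. We can choose $\ell$ with $\max\{0,-r_0\}<\ell<\min_{j\ge1}r_j$. Then
$$\ell>0,\qquad\beta_0:=\frac{\varphi_0(-\ell)}{4\varepsilon_0}>0,\qquad\beta_j:=\frac{\varphi_j(\ell)}{4\varepsilon_j}>0\quad(j\ge1).\tag{2.7}$$
Only (2.7) will be used. It forces $\lambda_j>0$ for $j\ge1$. Order these indices so that $\beta_1\le\dots\le\beta_N$. Start from $p=0$ and repeat the following round.

*Step 1.* If $\lambda_0=0$, put $c=\ell/\varepsilon_0$, $z=(I+cA_0)^{-1}p$ and $a_0=(p-z)/c$. If $\lambda_0>0$, let $B$ be the closed ball with center $p$ and radius $\ell$, and let
$$m=\Big\lceil\frac{\ell}{\beta_0}\Big(1+\frac{\ell}{\lambda_0\varepsilon_0}\Big)\Big\rceil.\tag{2.8}$$
In this case run (2.1) with $T=P_B(I-2\lambda_0A_0)$, and put $z=x_{m-1}$ and $a_0=A_0z$.

*Step 2.* Examine $a_0$, $a_1=A_1z$, ..., $a_N=A_Nz$ in this order, stopping at the first $i$ with $\|a_i\|>\varepsilon_i$. If there is no such $i$, output $z$.

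*Step 3.* Replace $p$ by $p^+=p-\beta_ig/\|g\|$, where
$$g=a_i+\frac{\delta_i(z-p)}{\sqrt{R^2+\|z-p\|^2}}.\tag{2.9}$$

**Theorem 2.6.** *Assume* (2.7), *which can be arranged whenever $\gamma>0$. For every admissible system in every Hilbert space, the algorithm outputs an acceptable point after at most $1+R^2/\min\{\beta_0,\beta_1\}^2$ rounds. Each round makes one call to $A_0$ if $\lambda_0=0$, and $m$ calls if $\lambda_0>0$. For $j\ge1$, the operator $A_j$ is evaluated at most $1+R^2/\beta_j^2$ times in all.*

*Proof.* Any output is acceptable by construction. We claim that if $\|p-u\|\le R$ and Step 3 is reached with index $i$, then
$$\|p^+-u\|^2\le\|p-u\|^2-\beta_i^2.\tag{2.10}$$
Write $a=a_i$, $\tau=\|a\|/\varepsilon_i>1$ and $\Psi=\sqrt{R^2+\|z-p\|^2}$. Since $\|a\|>\delta_i$, we have $0<\|g\|\le2\|a\|$. Moreover,
$$\|z-u\|\le\frac{\Psi^2+\|z-u\|^2}{2\Psi}\le\Psi+\frac{\langle z-p,p-u\rangle}{\Psi}.$$
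Inserting this in (2.3) gives
$$\langle g,p-u\rangle\ge Q:=\lambda_i(\|a\|^2-\delta_i^2)+\langle a,p-z\rangle-\delta_i\Psi.\tag{2.11}$$
It suffices to prove $Q\ge2\beta_i\|a\|$. Indeed, we then have $\langle g,p-u\rangle\ge\beta_i\|g\|$, and (2.10) follows by expanding the square.

*Case $i\ge1$.* Here $\|z-p\|\le\ell$. For $\lambda_0>0$ this holds because $z\in B$, and for $\lambda_0=0$ because $\|a_0\|\le\varepsilon_0$. Hence
$$Q\ge\lambda_i(\tau^2\varepsilon_i^2-\delta_i^2)-\tau\varepsilon_i\ell-\delta_i\sqrt{R^2+\ell^2}\ge\tau\varphi_i(\ell)=4\beta_i\|a\|.$$

*Case $i=0$, $\lambda_0=0$.* Here $p-z=ca$ has norm $\tau\ell$, so
$$Q=\tau^2\varepsilon_0\ell-\delta_0\sqrt{R^2+\tau^2\ell^2}\ge\tau\varphi_0(-\ell)=4\beta_0\|a\|.$$

*Case $i=0$, $\lambda_0>0$.* The mapping $T$ has a fixed point in $B$. By Lemma 2.2, the point $z'=P_B(z-2\lambda_0a)$ satisfies $\|z-z'\|\le2\ell/m$. The projection inequality at $v=p-\ell a/\|a\|\in B$ gives
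$$2\lambda_0\langle a,z'-v\rangle\le\langle z-z',z'-v\rangle\le4\ell^2/m.$$
By (2.8) and $\|a\|>\varepsilon_0$, it follows that
$$\langle a,p-z\rangle\ge\ell\|a\|-\frac{2\ell}{m}\Big(\|a\|+\frac{\ell}{\lambda_0}\Big)\ge(\ell-2\beta_0)\|a\|.$$
Since $\|z-p\|\le\ell$, we get $Q\ge\tau\varphi_0(-\ell)-2\beta_0\|a\|=2\beta_0\|a\|$.

This proves the claim. By induction, $\|p-u\|\le R$ in every round, and the numbers $\beta_i^2$ from all executions of Step 3 sum to at most $R^2$. This bounds the number of rounds. A nonfinal round that evaluates $A_j$ ends with an index $i\ge j$, so it contributes at least $\beta_j^2$ to the sum. This gives the last assertion. $\square$

We turn to $\gamma<0$. Points of $\mathbb R^d\times\mathbb R$ are written $(y,t)$. The next lemma shows that an operator can have a large residual on a half-space, except near one hidden point.

**Lemma 2.7.** *Fix $i$ and $s>r_i$. There is $\rho\in(0,R)$ with the following property. For every $d$, there are Lipschitz $\lambda_i$-inverse strongly monotone mappings $\bar A$ and $A^v$ on $\mathbb R^d\times\mathbb R$, where $v$ runs over the unit vectors of $\mathbb R^d$, such that*

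(i) $\|A^v(Rv,0)\|\le\delta_i$;

(ii) $A^v(y,t)=\bar A(y,t)$ *whenever* $\|y-Rv\|\ge\rho$;

(iii) $\|\bar A(y,t)\|>\varepsilon_i$ *whenever* $t\ge s$.

*Proof.* We omit the index. The inequality $\varphi(s)<0$ survives a small increase of $\lambda$, and such an increase only strengthens (1.1). So we may assume $\lambda>0$. If $\delta=0$, then $s>\lambda\varepsilon$, and we take $A^v(y,t)=\bar A(y,t)=(0,t/\lambda)$.

Let $\delta>0$. We have
$$4\lambda\varphi(s)=R^2+(s-2\lambda\varepsilon)^2-\big(\sqrt{R^2+s^2}+2\lambda\delta\big)^2<0.$$
Hence there is $s'<s-2\lambda\varepsilon$ such that the plane segment from $(R,0)$ to $(0,s')$ has length $L<\sqrt{R^2+s^2}+2\lambda\delta$. Let $(b,\sigma)$ be the point of this segment at distance $\min\{2\lambda\delta,L\}$ from $(R,0)$. Then
$$0\le b<R,\qquad b^2+(s'-\sigma)^2<R^2+s^2.$$
Choose $\rho\in(b,R)$ so that the last inequality still holds with $\rho$ in place of $R$, and put $\kappa=\sqrt{\rho^2-b^2}$. Since $(s'-\sigma)^2<\kappa^2+s^2$, there are $c_1,c_2$ with
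$$c_1^2+c_2^2\le1,\qquad \sigma+c_1\kappa+c_2s=s'.$$
With $\chi(y)=\min\{1,\|y-Rv\|/\rho\}$, define
$$\begin{aligned}
T^v(y,t)&=\big(b(1-\chi(y))v,\ \sigma+c_1\kappa\chi(y)+c_2t\big),\\
\bar T(y,t)&=\big(0,\ s'+c_2(t-s)\big).
\end{aligned}\tag{2.12}$$
The mapping $\bar T$ is nonexpansive. So is $T^v$: writing $\Delta$ for increments between two points, the Cauchy–Schwarz inequality gives
$$\|\Delta T^v\|^2\le(b^2+\kappa^2)(\Delta\chi)^2+(\Delta t)^2\le\|\Delta y\|^2+(\Delta t)^2.$$

Put $A^v=(I-T^v)/(2\lambda)$ and $\bar A=(I-\bar T)/(2\lambda)$. The point $T^v(Rv,0)=(bv,\sigma)$ lies within $2\lambda\delta$ of $(Rv,0)$, which gives (i). We have $T^v=\bar T$ wherever $\chi=1$, which gives (ii). For $t\ge s$, the last coordinate of $(I-\bar T)(y,t)$ is
$$s-s'+(1-c_2)(t-s)>2\lambda\varepsilon,$$
which gives (iii). $\square$

For systems of Lipschitz mappings we allow a stronger kind of call. In an *implicit call*, the method chooses $p\in H$ and $w_0,\dots,w_N\ge0$. It receives the unique solution $z$ of
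$$z+\sum_{i=0}^Nw_iA_iz=p,\tag{2.13}$$
together with all values $A_iz$. Evaluations, proximal steps, and problems (1.2) and (2.4) are special cases.

**Theorem 2.8.** *Let $\gamma<0$. There is $c>0$, depending only on the parameters, with the following property. For every $d\ge2$ and every randomized method that makes at most $n$ implicit calls, there is an admissible system of Lipschitz mappings on $\mathbb R^{d+1}$ for which the output is acceptable with probability at most $(n+1)\exp(-cd)$.*

*Proof.* Choose $i\ne j$ and $s$ with $r_i<s<-r_j$. Let $A_i^v,\bar A_i$ be given by Lemma 2.7 for $s$. Apply the lemma also to $j$ and $-s$, and conjugate the resulting mappings by $(y,t)\mapsto(y,-t)$ to obtain $A_j^v,\bar A_j$. Let all other operators be zero. Enlarging the radii, we may use one $\rho\in[R/\sqrt2,R)$ for both indices.

The system $(A_k^v)$ is admissible with $u=(Rv,0)$. It agrees with $(\bar A_k)$ outside the cylinder
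$$Z_v=\{(y,t):\|y-Rv\|<\rho\}.$$
No point outside $Z_v$ is acceptable, because tolerance $i$ fails if $t\ge s$ and tolerance $j$ fails if $t\le s$.

Take $v$ uniformly distributed on the sphere, and put $\eta=\sqrt{1-\rho^2/R^2}$. If $(y,t)\in Z_v$, then
$$2R\langle y,v\rangle>\|y\|^2+R^2\eta^2\ge2R\eta\|y\|.$$
By Proposition 2.1(iii), a fixed point lies in $Z_v$ with probability at most $\exp(-d\eta^2/2)$.

Fix the random seed and run the method for at most $n$ calls on $(\bar A_k)$. The solutions of (2.13) and the output form at most $n+1$ points, none of which depends on $v$. Suppose that all of them avoid $Z_v$. Then each of these solutions also solves the corresponding equation for $(A_k^v)$, with the same operator values. By uniqueness and induction, the run on $(A_k^v)$ is identical, and its output is not acceptable.

Thus the success probability, averaged over $v$ and the seed, is at most $(n+1)\exp(-d\eta^2/2)$. Some fixed $v$ satisfies the same bound. $\square$

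*Remark 2.9.* If all $\lambda_i>0$, exponential growth is the true order. Put $h=\min_i\lambda_i(\varepsilon_i-\delta_i)$. Every $h$-net of the ball of radius $R$ contains an acceptable point, and in $\mathbb R^d$ there is such a net with at most $(1+2R/h)^d$ points.

It remains to see whether the counts in Theorem 2.6 can be improved. For this we use a different family of mappings.

**Lemma 2.10.** *Let $n\ge0$ be an integer, $b>0$ and $(n+1)b^2<R^2$. For each $d>n$ there is a random family $(T_\theta)_{\theta\in\mathbb R}$ of nonexpansive mappings of $\mathbb R^d\times\mathbb R$ with a common fixed point $(y^*,0)$, $\|y^*\|\le R$, and the following property. Suppose that a method evaluates members of the family at no more than $n$ points and outputs $x=(y,t)$. Then, with probability at least $1-C/(d-n)$, where $C=C(n,b,R)$,*
$$\|x-T_{\pm\theta(e)}x\|\le2e\quad\Longrightarrow\quad\pm t\ge\frac{b^2}{4e}-e\tag{2.14}$$
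*for all $e>0$ and either sign. Here $\theta(e)\in(0,\pi)$ is defined by $\cot(\theta(e)/2)=b/(2e)$.*

*Proof.* Put $m=n+1$ and $b_k=b+(m+1-k)\eta$, where $\eta>0$ is so small that $\sum_{k=1}^mb_k^2\le R^2$. Let $v_1,\dots,v_m$ be a uniformly random orthonormal system in $\mathbb R^d$. Let $P$ be the projection onto the ball of radius $R$ about the origin. Define
$$\psi_k(y)=\max\{\langle v_k,Py\rangle-\eta,\,0\},$$
$$T_\theta(y,t)=\Big(b_1v_1+\sum_{k<m}\psi_k(y)v_{k+1},\ \ t\cos\theta+(b-\psi_m(y))\sin\theta\Big).\tag{2.15}$$
These mappings are nonexpansive, since
$$\|\Delta T_\theta\|^2\le\sum_{k\le m}(\Delta\psi_k)^2+(\Delta t)^2\le\|\Delta y\|^2+(\Delta t)^2.$$
For $y^*=\sum_{k\le m}b_kv_k$ we have $\psi_k(y^*)=b_{k+1}$, where $b_{m+1}=b$. Hence every $T_\theta$ fixes $(y^*,0)$.

We may assume that exactly $n$ points are used, and we count the output as point number $m$. Fix the seed. Consider a modified run in which the answers at the $k$th point $(y_k,t_k)$ are computed with $\psi_k,\dots,\psi_m$ replaced by zero. These answers involve only $v_1,\dots,v_k$, so $y_k$ depends only on $v_1,\dots,v_{k-1}$.

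Given these vectors, each $v_l$ with $l\ge k$ is uniform on the unit sphere of a space of dimension at least $d-n$. Chebyshev's inequality gives
$$\mathbb P\big(\psi_l(y_k)\ne0\big)\le\frac{R^2}{(d-n)\eta^2}.$$
So, with probability at least $1-m^2R^2/((d-n)\eta^2)$, we have $\psi_l(y_k)=0$ for all $k\le l\le m$. On this event the modified run is the true run, and $\psi_m$ vanishes at the output.

With $\theta=\theta(e)$, the premise of (2.14) then implies $b\sin\theta\mp t(1-\cos\theta)\le2e$. Dividing by $1-\cos\theta$ gives
$$\pm t\ge b\cot\frac\theta2-e\Big(1+\cot^2\frac\theta2\Big)=\frac{b^2}{4e}-e.\qquad\square$$

From now on all $\lambda_i$ are positive, and calls are evaluations. Put $e_i=\lambda_i\varepsilon_i$, label the operators so that $e_0\le e_1\le\dots\le e_N$, and let $\bar e_i=\max\{e_i,e_1\}$. We call a method *successful* if it outputs an acceptable point with probability at least $1/2$ for every admissible system in every finite dimension.

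**Theorem 2.11.** *Suppose that all $\lambda_i>0$, that $e_N\le R$, and that*
$$10R\delta_i\le\varepsilon_i\bar e_i\qquad(i=0,\dots,N).\tag{2.16}$$

(i) *One deterministic method finds an acceptable point for every admissible system and evaluates each $A_i$ at most $1450R^2/(e_i\bar e_i)$ times.*

(ii) *If a successful method always evaluates $A_i$ at most $n_i$ times, then $n_i+1\ge R^2/(8e_i\bar e_i)$. This holds however often it evaluates the other operators.*

*Proof.* (i) Take $\ell=e_1/2$. Then $\sqrt{R^2+\ell^2}\le1.2R$, and (2.16) gives $\delta_i\le\varepsilon_i/10$. Therefore
$$\frac{\varphi_0(-\ell)}{\varepsilon_0}\ge(0.5-0.12)e_1,\qquad\frac{\varphi_j(\ell)}{\varepsilon_j}\ge(0.99-0.5-0.12)e_j\quad(j\ge1).$$
So (2.7) holds with $\beta_i\ge\bar e_i/12$. By Theorem 2.6, each $A_j$ with $j\ge1$ is evaluated at most $145R^2/e_j^2$ times. There are at most $145R^2/e_1^2$ rounds, and each evaluates $A_0$ at most $7+3e_1/e_0\le10e_1/e_0$ times.

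(ii) Choose $j\in\{0,1\}\setminus\{i\}$, so that $e_i+e_j\le2\bar e_i$. If the claim fails, there is $b>0$ with
$$4e_i(e_i+e_j)<b^2<\frac{R^2}{n_i+1}.$$
Use Lemma 2.10 with $n=n_i$, and take
$$A_i=\frac{I-T_{\theta(e_i)}}{2\lambda_i},\qquad A_j(y,t)=(0,t/\lambda_j),$$
with all other operators zero. This system has a common zero of norm at most $R$, and only $A_i$ is random.

On the event (2.14), an acceptable output would satisfy $b^2/(4e_i)-e_i\le t\le e_j$, contrary to the choice of $b$. For large $d$ this event has probability greater than $1/2$. By averaging, the method is not successful. $\square$

Condition (2.16) is within a factor of $20$ of a necessary condition for $\gamma\ge0$. Indeed, $\gamma\ge0$ implies $r_i\ge-e_j$ for the index $j$ above. Then $\varphi_i(-e_j)\ge0$, and so $R\delta_i\le2\varepsilon_i\bar e_i$. Part (ii) uses a different system for each $i$, so the theorem determines the individual worst-case counts but not the worst case of their sum.

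For two equations with exact data, the leading constant can be found as well. Consider
$$x_0=0,\qquad x_{k+1}=\frac{k+1}{k+2}\big(x_k-2w_0\lambda_0A_0x_k-2w_1\lambda_1A_1x_k\big),\tag{2.17}$$
where $w_0=e_1/(e_0+e_1)$ and $w_1=e_0/(e_0+e_1)$.

**Theorem 2.12.** *Let $N=1$, $\lambda_0,\lambda_1>0$, $\delta_0=\delta_1=0$ and $e_0\le e_1$.*

(i) *For every admissible system, the point $x_n$ of* (2.17) *is acceptable if*
$$n+1\ge\frac{R^2}{4e_0e_1}+\frac R{e_0}.$$

(ii) *If a successful method evaluates the pair $(A_0,A_1)$ at no more than $n$ points, then*
$$n+1\ge\frac{R^2}{4e_0e_1}.$$

*Proof.* (i) Put $a_i=\lambda_iA_ix_n$, $g=w_0a_0+w_1a_1$ and $s=\|g\|$. By (1.1) and Lemma 2.2,
$$w_0\|a_0\|^2+w_1\|a_1\|^2\le\langle g,x_n-u\rangle\le Rs-ns^2.$$
The left side equals $s^2+w_0w_1\|a_0-a_1\|^2$, so
$$(n+1)s^2+w_0w_1\|a_0-a_1\|^2\le Rs.\tag{2.18}$$
In particular, $s\le R/(n+1)\le e_0$.

Let $\{i,j\}=\{0,1\}$, and suppose that $\|a_i\|>e_i$. Since $a_i=g+w_j(a_i-a_j)$, we have $w_j\|a_0-a_1\|>e_i-s\ge0$. Also $w_i/w_j=e_j/e_i$. Hence (2.18) and the arithmetic-geometric mean inequality give
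$$Rs>\frac{Rs^2}{e_i}+\frac{R^2s^2}{4e_ie_j}+\frac{e_j}{e_i}(e_i-s)^2\ge\frac{Rs^2}{e_i}+\frac{Rs(e_i-s)}{e_i}=Rs,$$
a contradiction.

(ii) If the claim fails, choose $b>0$ with $4e_0e_1<b^2<R^2/(n+1)$. In Lemma 2.10 take
$$A_0=\frac{I-T_{\theta(e_0)}}{2\lambda_0},\qquad A_1=\frac{I-T_{-\theta(e_1)}}{2\lambda_1}.$$
On the event (2.14), an acceptable output would satisfy two inequalities whose sum is
$$0\ge(e_0+e_1)\Big(\frac{b^2}{4e_0e_1}-1\Big).$$
This is false. Taking $d$ large shows that the method is not successful. $\square$

*Remark 2.13.* Iteration (2.17) is an explicit counterpart of (1.2), with $\alpha$ of order $1/n$. Fix $0<\mu<1$, and for a run of length $n$ take $w_1/w_0=n^{-\mu}$. As $n\to\infty$, Theorem 2.12 gives
$$\|A_0x_n\|\le(1+o(1))\frac{R}{2\lambda_0}\,n^{-(1+\mu)/2},\qquad\|A_1x_n\|\le(1+o(1))\frac{R}{2\lambda_1}\,n^{-(1-\mu)/2}.$$
By part (ii), no method with $n$ joint evaluations can, in all dimensions, improve one of these bounds by a constant factor while keeping the other. Each $\mu\in(0,1)$ therefore gives an asymptotically optimal balance between the two equations.
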